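\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\wP}{\widetilde{P}}
\newcommand{\post}{\overline{\nu}}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\begin{document}
\title{\bf About the Hellinger risk of Bayes estimators\\ for the variation and power divergence losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the risk bounds of Birg\'e (2015) for Bayes estimators extend to losses that are not functions of the Hellinger distance. We observe $n$ i.i.d.\ variables, the model has dimension at most $d$ in the sense of coverings of Hellinger balls, and the prior is doubling at the true distribution. The posterior then concentrates at rate $1/\sqrt n$.

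We find the exact order of the worst squared Hellinger risk over all such models and priors, the posterior risk being minimized over all probabilities. For the variation loss it is $(\log n)/n$ if $d<2$, $(\log n)^3/n$ if $d=2$ and $n^{-2d/(3d-2)}$ if $d>2$. For the power divergence of order $\alpha$ it is $1/n$ if $\alpha>0$ and $(\alpha-1)d<2\alpha$, and there is no uniform convergence otherwise. In particular, the critical dimension for the $\chi^2$ loss is four. The lower bounds use finite models depending on $n$. For the variation loss they also hold in one fixed model, along a subsequence. We also treat minimization over the model.
\end{abstract}

\section{Introduction}
Theorem~3 of Birg\'e (2015), which continues the work of Le Cam (1973 and 1982), bounds the Hellinger risk of Bayes estimators when the loss is a suitable function of the Hellinger distance. The variation distance and the power divergences are equally standard losses. Since changing the loss does not change the posterior, one might expect the theorem to extend to them with different constants. We shall see that it often does not, and determine exactly what is lost.

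We observe a sample $\X=(X_1,\ldots,X_n)$ from an unknown element $P$ of the set $\mathscr P$ of all probabilities on a measurable space $\mathscr X$. For probabilities $R$ and $G$ with densities $f$ and $g$, the Hellinger distance, the variation distance and the power divergence of order $\alpha\ne0,1$ are given by
\[
h^2(R,G)=\frac12\int\left(\sqrt f-\sqrt g\right)^2,\quad v(R,G)=\int(f-g)_+,\quad
D_\alpha(R,G)=\frac{\int f^\alpha g^{1-\alpha}-1}{\alpha(\alpha-1)}.
\]
We also set $D_1(R,G)=K(R,G)$ and $D_0(R,G)=K(G,R)$, where $K$ is the Kullback-Leibler divergence. Thus $D_{1/2}=4h^2$ and $2D_2$ is the $\chi^2$ divergence.

A model is a family $\mathscr S=\{P_t\,|\,t\in S\}$ of distinct probabilities with jointly measurable densities $f_t(x)$ with respect to a $\sigma$-finite measure $\mu$. The set $S$ carries the distance $h(t,u)=h(P_t,P_u)$ and a Borel prior $\nu$, whose posterior is denoted by $\post$. Given a loss $\mathcal L$, a {\em Bayes estimator} $\wP$ is any minimizer over $\mathscr P$ of
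\begin{equation}
G\mapsto\int_S\mathcal L(P_t,G)\,d\post(t).
\label{bayes}
\end{equation}
A minimizer over $\mathscr S$, as in Birg\'e's paper, will be called a {\em restricted Bayes estimator}.

We work in the most favourable case of Birg\'e's assumptions, namely a model of finite dimension $d$ and a prior which is doubling at some point $s$ (Assumptions~\ref{A1} and \ref{A2} below, with a constant $A$ that is fixed and large enough). The supremum of $\E_s[h^2(\wP,P_s)]$ over all such models, priors and points turns out to have the following order.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll|c}
Loss&\multicolumn{2}{l|}{Bayes estimator}&Restricted\\\hline
&$(\log n)/n$&if $d<2$&\\
$v$&$(\log n)^3/n$&if $d=2$&$n^{-1/2}$\\
&$n^{-2d/(3d-2)}$&if $d>2$&\\\hline
$D_\alpha$, $\alpha>1$&$1/n$&if $d<2\alpha/(\alpha-1)$&$1$\\
&$1$&if $d\ge2\alpha/(\alpha-1)$&\\\hline
$D_1$&$1/n$&&$1$\\
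$D_\alpha$, $0<\alpha<1$&$1/n$&&$1/n$\\
$D_\alpha$, $\alpha\le0$&$1$&&$1$
\end{tabular}
\end{center}
Our main results are the first two blocks of the middle column. The last column is elementary. The rates $1/n$ for $0<\alpha\le1$ are to be expected: $D_\alpha$ is equivalent to $h^2$ when $0<\alpha<1$, and $D_1$ leads to the posterior mean, which can be handled by convexity as in Ghosal, Ghosh and van der Vaart (2000).

Losses defined on distributions rather than parameters were advocated by Robert (1996). The Bayes estimator for $D_\alpha$ was computed by Aitchison (1975) for $\alpha=1$ and by Corcuera and Giummol\`e (1999) for other orders; see also Amari (2007). Asymptotic results for wide classes of losses can be found in Ibragimov and Has'minskii (1981) and, for regular parametric models, in Requadt, Li and Munk (2025). The nonasymptotic bounds of Baraud and Birg\'e (2020) concern a robust substitute for the posterior and remain based on the Hellinger distance. For the variation loss, the only earlier bound we know under metric assumptions is the one that follows from $h^2\le v\le\sqrt2\,h$, which has order $n^{-1/2}$.

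\paragraph{Some notations}
We write $\B(t,r)$ for the closed ball in $(S,h)$, $\rho=1-h^2$ for the Hellinger affinity and $\|\cdot\|$ for the norm of $\mathbb L_2(\mu)$. The symbols $\E$ and $\E_s$ refer to samples from $P$ and $P_s$ respectively, and $\E_Q$ denotes integration in $t$ with respect to a probability $Q$ on $S$. Positive constants $C$ and $c$ may change from line to line and depend only on $d$, $A$ and $\alpha$. Finally,
\[
\xi_t(x)=\left|\sqrt{f_t(x)}-\sqrt{f_s(x)}\right|\qquad\mbox{and}\qquad\Sigma(k)=\sum_{j=0}^k2^{j(1/2-1/d)}.
\]
Our arguments apply to all minimizers of (\ref{bayes}) at once, so the choice among them is irrelevant.

\section{An elementary example}\label{toy}
Let us first see how the variation loss can push an estimator far away from the model. Given a probability $Q$ on $S$, we set $F(G)=\E_Q[v(P_t,G)]$ and call {\em median} of $Q$ any minimizer of $F$ over $\mathscr P$.

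Take $k\ge2$, $S=\{1,\ldots,2k\}$ and $\mathscr X=S\cup\{-1,\ldots,-k\}$. Let $Q$ and $U$ both be uniform on $S$, and
\[
P_t=\left(1-k^{-2}\right)U+\left(k^{-2}-k^{-3}\right)\delta_t+k^{-3}\delta_{-\lceil t/2\rceil}.
\]
Each $P_t$ has a bump on top of a uniform background, and a much lighter atom where there is no background. Since $(\sqrt{y+z}-\sqrt y)^2\le z^2/(4y)$, we have $h^2(t,u)\le2k^{-3}$ for all $t,u$.

Let $p=3/(4k)$. For any probability $G$,
\[
F(G)+p=\sum_{x}\left\{\E_Q\left[(P_t(x)-G(x))_+\right]+pG(x)\right\}.
\]
As a function of $y=G(x)$, each term is convex with right derivative $p-Q[P_t(x)>y]$. Since $1/(2k)<p<1/k$, its only minimizer is $(1-k^{-2})/(2k)$ if $x>0$ and $k^{-3}$ if $x<0$. These numbers add up to one, so they define the unique median $\wP$. It drops the bump and uses the mass to fill all the $k$ atoms. Consequently
\begin{equation}
h^2(\wP,P_t)\ge(k-1)k^{-3}/2\ge k^{-2}/4\qquad\mbox{for all }t\in S.
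\label{toybound}
\end{equation}
When $k^3$ is of order $n$, the sample says little about $t$, which suggests a risk of order $n^{-2/3}$ in a model of squared diameter of order $1/n$. The following inequality, to be proved in Section~\ref{upper}, says that nothing worse can happen.
\begin{proposition}\label{free}
For any model, any $s\in S$ and any probability $Q$ on $S$, every median $\wP$ of $Q$ satisfies $h^2(\wP,P_s)\le84\left(\E_Q[h^2(t,s)]\right)^{2/3}$.
\end{proposition}
By (\ref{toybound}), the exponent $2/3$ cannot be increased. However, the example consists of $2k$ nearly equidistant points, so its dimension is unbounded. In dimension $d$, we must find out how many atoms and how large a bump the geometry allows.

\section{Control of the posterior distribution}
\subsection{The assumptions}
We fix $s\in S$ and two real numbers $d>0$ and $A\ge2$.
\begin{assumption}\label{A1}
For $0<x\le y$, every ball of radius $y$ in $S$ can be covered by at most $A(y/x)^d$ balls of radius $x$.
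\end{assumption}
\begin{assumption}\label{A2}
For all $x>0$, $\nu(\B(s,2x))\le A\nu(\B(s,x))$.
\end{assumption}
Up to the values of the constants, these are Assumptions~1 and 2 of Birg\'e (2015) when his functions $D$ and $\beta$ are bounded. If $S\subset\mathbb R^k$ and $h(t,u)$ lies between two positive multiples of $|t-u|^\gamma$, Assumption~\ref{A1} holds with $d=k/\gamma$. A non-regular model with one parameter may therefore have a large dimension.

\subsection{Concentration in Hellinger distance}
We measure the spread of the posterior by
\[
\sigma^2=\frac{1+T}{n}\qquad\mbox{with}\qquad T=\log\int_S\exp\left[nh^2(t,s)\right]d\post(t).
\]
Then $\sigma^2\le2$ and, by Jensen's Inequality, $Q=\post$ satisfies
\begin{equation}
\E_Q\left[\exp\left(h^2(t,s)/\sigma^2\right)\right]\le e,\qquad\mbox{hence}\qquad\E_Q\left[h^2(t,s)\right]\le\sigma^2.
\label{subg}
\end{equation}
The next result is a variant of Birg\'e's concentration theorems. It is proved by his method in Section~\ref{proofs}.
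\begin{proposition}\label{conc}
Let Assumptions~\ref{A1} and \ref{A2} hold and $K(P,P_s)<+\infty$. Then the posterior is almost surely well defined and
\[
\E\left[\sigma^2\right]\le C\Delta_n\qquad\mbox{with}\qquad\Delta_n=\min\left\{n^{-1}+K(P,P_s),\,1\right\}.
\]
\end{proposition}

\subsection{Pointwise quantiles}
Our estimators are built from the posterior distribution of $f_t(x)$ at each point $x$, and they are sensitive to its extreme quantiles. This is where the dimension enters.
\begin{proposition}\label{quant}
Let Assumption~\ref{A1} hold and let $Q$ satisfy (\ref{subg}). For each $q\in(0,1/2]$, there is a function $\Xi_q\ge0$ on $\mathscr X$ such that
\begin{equation}
Q\left[\xi_t(x)>\Xi_q(x)\right]\le q\qquad\mbox{for all }x
\label{env}
\end{equation}
and $\|\Xi_q\|^2\le C\sigma^2H(q)$, where
\[
H(q)=\log(e/q)\;\mbox{ if }d<2,\quad H(q)=\log^3(e/q)\;\mbox{ if }d=2,\quad H(q)=q^{2/d-1}\;\mbox{ if }d>2.
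\]
\end{proposition}
The proof, given in Section~\ref{proofs}, uses chaining with second moments, an argument which goes back to Kolmogorov (see Pisier, 1983). The chain is stopped at a level that depends on $q$.

\section{The case of the variation loss}
\subsection{The exact rates}
For $0<x\le1$, we set
\[
\psi(x)=\begin{cases}x\log(e/x)&\mbox{if }d<2,\\ x\log^3(e/x)&\mbox{if }d=2,\\ x^{2d/(3d-2)}&\mbox{if }d>2.\end{cases}
\]
\begin{theorem}\label{Tup}
Let Assumptions~\ref{A1} and \ref{A2} hold and $K(P,P_s)<+\infty$. Then any Bayes estimator for the loss $v$ satisfies $\E[h^2(\wP,P_s)]\le C\psi(\Delta_n)$.
\end{theorem}
When $P=P_s$, this bound cannot be improved for any value of $d$.
\begin{theorem}\label{Tlow}
For each $d>0$, there are constants $A_0$, $c$ and $n_0$, depending only on $d$, with the following properties.

(i) For each $n\ge n_0$, one can find a finite model of positive densities on a finite set, and a point $s$, such that Assumptions~\ref{A1} and \ref{A2} hold with $A=A_0$ for the uniform prior and
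\begin{equation}
\PP_s\left[h^2(\wP,P_s)\ge c\psi(1/n)\mbox{ for all Bayes estimators $\wP$ for the loss }v\right]\ge1/4.
\label{low}
\end{equation}
If $d\ge2$, one may replace $h^2(\wP,P_s)$ by $\inf_{t\in S}h^2(\wP,P_t)$.

(ii) One can find a model of mutually equivalent probabilities, a prior and a point $s$, all independent of $n$, which satisfy Assumptions~\ref{A1} and \ref{A2} with $A=A_0$, and (\ref{low}) for infinitely many $n$.

In both cases, Assumption~\ref{A2} holds at every point of the model.
\end{theorem}
This theorem will be proved in Section~\ref{proofs}.

\paragraph{Interpretation}
In these examples the model is true, the prior is uniform, and the posterior mean has risk $O(1/n)$. The estimator $\wP$ is itself within $O(n^{-1/2})$ of $P_s$ in expected variation distance. Yet $nh^2(\wP,P_s)$ tends to infinity on the event in (\ref{low}), so a sample of size $n$ simulated from $\wP$ can be told from a true one with vanishing error. The two logarithmic rates have identifiable sources. One factor $\log n$ comes from parameters at distance $\sqrt{(\log n)/n}$ from $s$, whose posterior mass is polynomially small. The additional factor $(\log n)^2$ for $d=2$ comes from the chaining sum $\Sigma$. We do not claim that such rates occur in a fixed smooth model.

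\subsection{Two preliminary results}
The first lemma says that a median is a pointwise quantile whose level does not depend on the point. It is a Lagrange multiplier computation. Medians of this kind on finite sets are familiar in the aggregation of budgets; see Freeman et al.\ (2021). When studying a given median, we enlarge $\mu$ so that it dominates it.
\begin{lemma}\label{median}
Every probability $Q$ on $S$ has a median. If $g$ is the density of a median, there is $p\in[0,1]$ such that
\begin{equation}
Q[f_t(x)>g(x)]\le p\le Q[f_t(x)\ge g(x)]\qquad\mbox{for $\mu$-almost all }x.
\label{level}
\end{equation}
\end{lemma}
The proof is in Section~\ref{proofs}. When $p$ is not close to 0 or 1, Proposition~\ref{quant} controls $g$. The point of the next lemma is that an extreme level is also informative: it forces the median to be very close to the model in variation distance.
\begin{lemma}\label{alt}
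Let $q\in(0,1/2]$ and let $\Xi_q$ satisfy (\ref{env}). Assume that $\B(s,r)$ contains a set $\Gamma$ with $Q(\Gamma)\ge1/2$ which is a finite union of measurable cells, each of diameter at most $\delta$ and $Q$-probability at least $2q$. Then every median $\wP$ of $Q$ satisfies
\[
h^2(\wP,P_s)\le\max\left\{\|\Xi_q\|^2/2,\;16\delta\sqrt q+8\delta^2+2r^2\right\}.
\]
\end{lemma}
{\em Proof:} Let $g$ and $p$ be as in (\ref{level}). Assume first that $q<p<1-q$. For almost all $x$, both sets $\{t\,|\,f_t(x)\ge g(x)\}$ and $\{t\,|\,f_t(x)\le g(x)\}$ have probability larger than $q$. Each of them therefore contains some $t$ with $\xi_t(x)\le\Xi_q(x)$. Hence $|\sqrt g-\sqrt{f_s}|\le\Xi_q$, which gives the first bound.

Otherwise, we set $\zeta_t=(\sqrt{f_t}-\sqrt g)_+$ if $p\le q$, and $\zeta_t=(\sqrt g-\sqrt{f_t})_+$ in the remaining case. Then $Q[\zeta_t(x)>0]\le q$ for almost all $x$. Since $\int(f_t-g)_+\,d\mu=\int(g-f_t)_+\,d\mu$, we have in both cases
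\begin{equation}
v(P_t,\wP)\le\int\left(2\sqrt g\,\zeta_t+\zeta_t^2\right)d\mu.
\label{onesided}
\end{equation}
Let $t$ belong to a cell $B$. For almost all $x$, the points $u\in B$ with $\zeta_u(x)=0$ carry at least half of the mass of $B$, and for them $\zeta_t(x)\le|\sqrt{f_t(x)}-\sqrt{f_u(x)}|$. It follows that
\[
\|\zeta_t\|^2\le\frac{2}{Q(B)}\int_B\left\|\sqrt{f_t}-\sqrt{f_u}\right\|^2dQ(u)\le4\delta^2.
\]
By the Cauchy-Schwarz Inequality,
\[
\int_\Gamma\int\sqrt g\,\zeta_t\,d\mu\,dQ\le\left(\int g\,Q[\zeta_t>0]\,d\mu\right)^{1/2}\left(\int_\Gamma\|\zeta_t\|^2dQ\right)^{1/2}\le2\delta\sqrt q.
\]
Averaging (\ref{onesided}) over $\Gamma$, we find $t\in\Gamma$ with $v(P_t,\wP)\le8\delta\sqrt q+4\delta^2$. We conclude from $h^2(\wP,P_s)\le2v(P_t,\wP)+2r^2$.\cqfd

\subsection{Proofs of Proposition~\ref{free} and Theorem~\ref{Tup}}\label{upper}
Let $z=\E_Q[h^2(t,s)]\le1$, which we may assume positive, and $q=z^{1/3}/8$. By Markov's Inequality, Lemma~\ref{alt} applies with $\Xi_q^2=\E_Q[\xi_t^2]/q$, $r=\sqrt{2z}$, $\delta=2r$ and the single cell $\B(s,r)$. It gives the bound $\max\{8z^{2/3},16z^{2/3}+68z\}$, which proves Proposition~\ref{free}.

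To prove the theorem, take $Q=\post$ and $q\le1/8$. By (\ref{subg}), the ball $\B(s,2\sigma)$ has probability at least $1-e^{-3}>3/4$. By Assumption~\ref{A1}, it can be partitioned into at most $1/(8q)$ cells of diameter at most $\delta=4\sigma(8Aq)^{1/d}$, a single cell being enough if $8Aq>1$. The cells of probability smaller than $2q$ have total mass at most $1/4$, and we let $\Gamma$ be the union of the others. Since $H\ge1$, Lemma~\ref{alt} and Proposition~\ref{quant} give
\[
h^2(\wP,P_s)\le C\left[\sigma^2H(q)+\sigma q^{1/2+1/d}\right].
\]
By Proposition~\ref{conc}, the expectation is at most $C[\Delta_nH(q)+\sqrt{\Delta_n}\,q^{1/2+1/d}]$. We choose $q=\Delta_n/8$ if $d\le2$ and $q=\Delta_n^{d/(3d-2)}/8$ if $d>2$.\cqfd

\section{The case of power divergences}
Let us introduce the posterior power means
\[
M_\alpha(x)=\left(\int f_t^\alpha(x)\,d\post(t)\right)^{1/\alpha},\qquad M_0(x)=\exp\left[\int\log f_t(x)\,d\post(t)\right],
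\]
and $Z=\int M_\alpha\,d\mu$. When $0<Z<+\infty$, the posterior risk (\ref{bayes}) for the loss $D_\alpha$ is an increasing affine function of $D_\alpha(\wP,G)$, where $\wP$ has density $M_\alpha/Z$. This $\wP$ is therefore the unique Bayes estimator. For $\alpha>1$, its posterior risk is
\[
\mathscr R=\frac{Z^\alpha-1}{\alpha(\alpha-1)}.
\]
\begin{theorem}\label{Tpow}
(i) Let Assumptions~\ref{A1} and \ref{A2} hold, $K(P,P_s)<+\infty$ and
\begin{equation}
\alpha>0\qquad\mbox{and}\qquad(\alpha-1)d<2\alpha.
\label{crit}
\end{equation}
Then $0<Z<+\infty$ almost surely and $\E[h^2(\wP,P_s)]\le C\Delta_n$. If $\alpha>1$, we also have $\E[\mathscr R]\le C\Delta_n$.

(ii) Assume that (\ref{crit}) fails, and let $n\ge1$ and $\eta\in(0,1)$. One can find a finite model of positive densities on a finite set, a prior and a point $s$ which satisfy Assumptions~\ref{A1} and \ref{A2}, with $A$ depending only on $d$, and such that $\E_s[h^2(\wP,P_s)]\ge1-\eta$. If $\alpha>1$, one can require in addition that every estimator $\widehat P$, Bayesian or not, satisfy $\int\E_t[D_\alpha(P_t,\widehat P)]\,d\nu(t)\ge1/\eta$.
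\end{theorem}
{\em Proof of (i):} Let $Q=\post$ and $\gamma=\max\{2\alpha,1\}$, and let $N(x)$ be the norm of $t\mapsto\xi_t(x)$ in $\mathbb L_\gamma(Q)$. By (\ref{env}), the decreasing rearrangement of this function is at most $\Xi_{2^{-k}}(x)$ on $[2^{-k},2^{-k+1})$. Hence $N\le\sum_{k\ge1}2^{-k/\gamma}\,\Xi_{2^{-k}}$ and
\[
\|N\|\le C\sigma\sum_{k\ge1}2^{-k/\gamma}\sqrt{H(2^{-k})}\le C\sigma,
\]
because (\ref{crit}) implies that $1/\gamma>1/2-1/d$.

Fix $x$ and set $Y=\sqrt{f_t(x)}$ and $y=\sqrt{f_s(x)}$, so that $\sqrt{M_\alpha}=(\E_Q[Y^{2\alpha}])^{1/(2\alpha)}$. If $\alpha\ge1/2$, Minkowski's Inequality gives $|\sqrt{M_\alpha}-y|\le N$. If $\alpha<1/2$, then $\sqrt{M_\alpha}\le\E_Q[Y]\le y+N$ and, when $y>0$,
\[
\sqrt{M_\alpha}\ge y\left(\E_Q[\min\{Y/y,1\}]\right)^{1/(2\alpha)}\ge y-N/(2\alpha)
\]
by Bernoulli's Inequality. In all cases $\|\sqrt{M_\alpha}-\sqrt{f_s}\|\le C\sigma$. Thus $Z$ is finite. It is positive since $M_\alpha>0$ wherever $M_1>0$. Normalizing $\sqrt{M_\alpha}$ at most doubles its distance to the unit vector $\sqrt{f_s}$, so that $h^2(\wP,P_s)\le C\sigma^2$.

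For $\alpha>1$, we use the inequality $\|Y\|_\gamma^2\le(\E_Q[Y])^2+(\gamma-1)\|Y-\E_Q[Y]\|_\gamma^2$, which holds in $\mathbb L_\gamma(Q)$ for $\gamma\ge2$ (Rio, 2009, Proposition~2.1). It gives $M_\alpha\le M_1+4(\gamma-1)N^2$, hence $Z\le1+C\sigma^2$. Since $\sigma^2\le2$, we get $\mathscr R\le C\sigma^2$. Both conclusions now follow from Proposition~\ref{conc}.\cqfd

Part (ii) will be proved in Section~\ref{proofs}.

\paragraph{Interpretation}
For $\alpha>1$, the threshold is not an effect of judging with $h$ an estimator designed for $D_\alpha$. If (\ref{crit}) holds and Assumption~\ref{A2} is satisfied at every point, integrating the bound on $\E_s[\mathscr R]$ shows that the Bayes risk for $D_\alpha$ itself is at most $C/n$. For instance, Hellinger geometry alone guarantees a $\chi^2$ Bayes risk $O(1/n)$ when $d<4$, with no condition on likelihood ratios. When $d\ge4$, it gives no finite bound for any estimator.

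The threshold can also be seen in a classical family. Consider the translates on the circle of the density proportional to $|x|^{-a}$, $0<a<1$, with the uniform prior. Here $h^2(t,u)$ is of order $|t-u|^{1-a}$ (Ibragimov and Has'minskii, 1981, Chapter~VI), so that $d=2/(1-a)$, and (\ref{crit}) reads $0<a\alpha<1$. When $a\alpha\ge1$, the function $M_\alpha$ is infinite everywhere, because the posterior density is bounded away from zero.

\section{Minimizing over the model}
One could hope to repair the estimators by requiring that they belong to the model. In the worst case this never helps, and the dimension no longer plays any role.
\begin{proposition}\label{restr}
Under the assumptions of Proposition~\ref{conc}, a restricted Bayes estimator $P_{\tilde s}$ satisfies $\E[h^2(\tilde s,s)]\le C\sqrt{\Delta_n}$ for the loss $v$, and $\E[h^2(\tilde s,s)]\le C\Delta_n$ for the loss $D_\alpha$ with $0<\alpha<1$.

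Conversely, for each $n$, consider the supremum of $\E_s[h^2(\tilde s,s)]$ over all models with at most four points and uniform prior. It is at least $c/\sqrt n$ for the loss $v$, and equals one for the loss $D_\alpha$ with $\alpha\notin(0,1)$.
\end{proposition}
Such models satisfy our assumptions for every $d$, with $A=4$. Moreover, no estimator has a worst risk of smaller order than $1/n$, by the two-point argument of Le Cam (1973). This completes the table of the introduction.\medskip

\noindent{\em Proof:} For the loss $v$, the triangle inequality and the definition of $\tilde s$ give
\[
h^2(\tilde s,s)\le v(P_{\tilde s},P_s)\le2\E_{\post}[v(P_t,P_s)]\le2\sqrt2\,\sigma.
\]
For $0<\alpha<1$, the ratio of $\alpha z+1-\alpha-z^\alpha$ to $(\sqrt z-1)^2$ is bounded away from zero and infinity. Hence $ch^2\le D_\alpha\le Ch^2$, and the same argument gives $h^2(\tilde s,s)\le C\sigma^2$. The upper bounds follow from Proposition~\ref{conc}.

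Let $U$ be uniform on $\{\pm1,\pm2,\pm3\}$, $\varepsilon=c/\sqrt n$, $s=1$ and
\[
P_i=U+\varepsilon(\delta_i-\delta_{-i})\;\mbox{ for }i=1,2,3,\qquad P_0=(1-\varepsilon/10)U+(\varepsilon/10)\delta_0.
\]
For distinct $i,j\ge1$, we have $v(P_i,P_j)=2\varepsilon$, $v(P_0,P_i)\le1.1\varepsilon$ and $nh^2(i,j)=O(c^2)$. If $c$ is small, the likelihood ratios of $2$ and $3$ with respect to $1$ both lie in $[0.9,1.1]$ with probability at least $1/2$. Each $i\ge1$ then has less than $0.4$ of the posterior mass $\pi$ of $\{1,2,3\}$. Its posterior risk exceeds $1.2\varepsilon\pi$, while that of $0$ is at most $1.1\varepsilon\pi$. So $\tilde s=0$, and $h^2(0,1)\ge\varepsilon/20$.

For the divergences we take $S=\{s,u\}$. If $\alpha\ge1$, let $P_s=(1,0)$ and $P_u=(\varepsilon,1-\varepsilon)$. If $\alpha\le0$, let $P_s=(1-2\varepsilon,\varepsilon,\varepsilon)$ and $P_u=(\varepsilon,1-\varepsilon,0)$. In both cases $D_\alpha(P_u,P_s)=+\infty$ and $D_\alpha(P_s,P_u)<+\infty$. Hence $\tilde s=u$ whenever all the observations fall on the first point. It remains to let $\varepsilon$ tend to zero.\cqfd

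\section{Proofs}\label{proofs}
\subsection{Proof of Proposition~\ref{conc}}
Let $\Lambda_t=\prod_{i}(f_t/f_s)(X_i)$, $b=\log_2A$ and $\nu_0=\nu(\B(s,n^{-1/2}))$. By Assumption~\ref{A2}, $\nu(\B(s,y))\le A(y/x)^b\nu(\B(s,x))$ for $x\le y$. When $\nu(B)>0$, we set $P_B=\nu(B)^{-1}\int_BP_t^{\otimes n}d\nu(t)$. We use the following inequality of Le Cam (1986, Lemma~2, p.~477), which is also Proposition~5 in Birg\'e (2015): if $B\subset\B(u,r)$, then
\[
\rho\left(P_B,P_s^{\otimes n}\right)\le\exp\left[-n\left(h(u,s)-r\right)_+^2\right].
\]
For $k\ge0$, partition $\{t\,|\,k\le\sqrt n\,h(t,s)<k+1\}$ into at most $A(k+1)^d$ sets $B$, each contained in a ball of radius $n^{-1/2}$. Those of positive prior mass satisfy
\[
\E_s\left[\left(\int_B\Lambda_t\,d\nu\right)^{1/2}\right]=\sqrt{\nu(B)}\,\rho\left(P_B,P_s^{\otimes n}\right)\le\sqrt{A(k+1)^b\nu_0}\;e^{-(k-2)_+^2}.
\]
The square root being subadditive, $N=\int e^{nh^2(t,s)}\Lambda_t\,d\nu(t)$ satisfies
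\[
\E_s\left[\sqrt N\right]\le C\sqrt{\nu_0}\sum_{k\ge0}(k+1)^{d+b/2}\exp\left[(k+1)^2/2-(k-2)_+^2\right]\le C\sqrt{\nu_0}.
\]

Now let $B=\B(s,\eta/\sqrt n)$ with $0<\eta\le1$, and $Y=\nu(B)^{-1}\int_B\Lambda_t\,d\nu$. By convexity of $h^2$, we have $\E_s[(1-\sqrt Y)^2]\le2h^2(P_B,P_s^{\otimes n})\le2\eta^2$, so that $\PP_s[Y\le1/4]\le8\eta^2$. As $\eta$ is arbitrary, the posterior is well defined almost surely under $P_s$, hence under $P\ll P_s$. Since $\nu(B)\ge\eta^b\nu_0/A$, we get for $z\ge0$
\[
\PP_s[T>z]\le8\eta^2+\PP_s\left[N>e^z\eta^b\nu_0/(4A)\right]\le8\eta^2+Ce^{-z/2}\eta^{-b/2}.
\]
The choice $\eta=e^{-z/(b+4)}$ gives $\PP_s[T>z]\le Ce^{-2z/(b+4)}$, hence $\E_s[e^{T/(b+4)}]\le C$. Finally, the variational formula for the Kullback-Leibler divergence yields
\[
\E[T]/(b+4)\le nK(P,P_s)+\log\E_s\left[e^{T/(b+4)}\right].
\]
Together with $\sigma^2\le2$, this proves the result.\cqfd

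\subsection{Proof of Proposition~\ref{quant}}
We first consider a measurable set $B\subset\B(s,r)$ and numbers $\pi\ge Q(B)$ and $q'\in(0,\pi)$. Let $I=\lceil\log_2(\pi/q')\rceil$. We claim that some function $\Xi\ge0$ satisfies
\begin{equation}
Q[t\in B,\;\xi_t(x)>\Xi(x)]\le q'\;\mbox{ for all }x\qquad\mbox{and}\qquad\|\Xi\|\le Cr\Sigma(I).
\label{claim}
\end{equation}
Let $S_0=\{s\}$. For $1\le k\le I$, let $S_k$ be the set of centers of a minimal covering of $\B(s,r)$ by balls of radius $r2^{-k/d}$. It has at most $A2^k$ points. Each $u\in S_k$ is within distance $2r2^{-(k-1)/d}$ of some $u^-\in S_{k-1}$. Each $t\in B$ is within distance $r2^{-I/d}$ of some $t^*\in S_I$, which we choose measurably. We set
\[
\Xi=\sum_{k=1}^I\max_{u\in S_k}\left|\sqrt{f_u}-\sqrt{f_{u^-}}\right|+\left(\frac1{q'}\int_B\left(\sqrt{f_t}-\sqrt{f_{t^*}}\right)^2dQ(t)\right)^{1/2}.
\]
The sum bounds $\xi_{t^*}$ for all $t$, so the first part of (\ref{claim}) follows from Markov's Inequality. Bounding a maximum of squares by their sum, we see that the $k$-th maximum has norm at most $Cr2^{k(1/2-1/d)}$. The last term has norm at most $\sqrt{2\pi/q'}\,r2^{-I/d}\le\sqrt2\,r2^{I(1/2-1/d)}$. This proves (\ref{claim}).

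Now let $B_0=\B(s,\sigma)$ and $B_j=\B(s,2^j\sigma)\setminus\B(s,2^{j-1}\sigma)$ for $j\ge1$. By (\ref{subg}), $Q(B_j)\le\pi_j=\exp[1-4^{j-1}]$. Set $q_j=2^{-j-1}q$ and $\mathcal J=\{j\,|\,\pi_j>q_j\}$. For $j\in\mathcal J$, we apply (\ref{claim}) to $B_j$, $\pi_j$ and $q_j$, and we let $\Xi_q$ be the sum of the resulting functions. Since $Q(B_j)\le q_j$ for $j\notin\mathcal J$ and $\sum_jq_j=q$, (\ref{env}) holds. Moreover,
\[
\|\Xi_q\|\le C\sigma\sum_{j\in\mathcal J}2^j\Sigma(I_j)\qquad\mbox{with}\qquad I_j=\left\lceil\log_2\left(2^{j+1}\pi_j/q\right)\right\rceil.
\]
If $d>2$, then $\Sigma(I_j)\le C(2^j\pi_j/q)^{1/2-1/d}$ and the sum is at most $Cq^{1/d-1/2}$. If $d\le2$, we note that $2^j\le C\sqrt{\log(e/q)}$ and $I_j\le C\log(e/q)$ for $j\in\mathcal J$. The conclusion follows because $\Sigma(I_j)=I_j+1$ when $d=2$, while $\Sigma$ is bounded when $d<2$.\cqfd

\subsection{Models indexed by a tree}
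Our examples are indexed by binary words. We write $a\wedge b$ for the longest common prefix of $a$ and $b$, and $|a\wedge b|$ for its length.
\begin{lemma}\label{tree}
Let $S$ be the set of binary words of a given length, finite or infinite, and let $\nu$ be the law of fair coin tossing. Let $r$ be a positive function of the proper prefixes which is divided by at least $2^{1/d}$ when a letter is appended. Assume that, for some $\lambda\ge1$,
\[
\lambda^{-1}r(t\wedge u)\le h(t,u)\le\lambda\,r(t\wedge u)\qquad\mbox{for all }t\ne u.
\]
Then Assumption~\ref{A1} holds, and Assumption~\ref{A2} holds at every point, with $A$ depending only on $d$ and $\lambda$.
\end{lemma}
{\em Proof:} Set $r=0$ on complete words. The ball $\B(t,y)$ is contained in the cylinder defined by the shortest prefix $w$ of $t$ with $r(w)\le\lambda y$. Given $x\le y$, let $k=\lceil d\log_2(\lambda^2y/x)\rceil$. Specifying $k$ more letters (or all of them, if fewer remain) splits this cylinder into at most $2^k\le2(\lambda^2y/x)^d$ sets of equal mass and diameter at most $x$. One of them contains $t$, and both assertions follow.\cqfd

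The next family is a discrete analogue of the translates of a density with a singularity.
\begin{lemma}\label{block}
Let $J\ge1$, $W=\{0,1\}^J$, $m=2^J$ and $L=(1-2^{-1/d})^{-1}$. There are probabilities $R_a$ on $W$, for $a\in W$, such that
\begin{equation}
R_a(x)\ge\frac{\Sigma^2(|a\wedge x|)}{L^2m}\quad\mbox{for all }x,\qquad
\frac1L\le\frac{h(R_a,R_b)}{2^{-(|a\wedge b|+1)/d}}\le L\quad\mbox{for }a\ne b.
\label{R}
\end{equation}
\end{lemma}
{\em Proof:} Take for $\mu$ the uniform probability on $W$ and set
\[
\varphi_a(x)=\Sigma(|a\wedge x|)=\sum_{j=0}^J2^{j(1/2-1/d)}\,\mathbf 1_{\{|a\wedge x|\ge j\}}.
\]
The $j$-th term has norm $2^{-j/d}$. Hence $\|\varphi_a\|$, which does not depend on $a$, lies in $[1,L]$. We define $R_a(x)=\varphi_a^2(x)/(m\|\varphi_a\|^2)$. If $|a\wedge b|=k<J$, the terms of index $j\le k$ cancel in $\varphi_a-\varphi_b$. The two remaining sums have disjoint supports and a common norm, which lies between $2^{-(k+1)/d}$ and $L2^{-(k+1)/d}$. Dividing this norm by $\|\varphi_a\|$ gives $h(R_a,R_b)$.\cqfd

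\subsection{Proof of Theorem~\ref{Tlow}}
Throughout this proof, $n$ is larger than a suitable function of $d$, and constants depend only on $d$.

\paragraph{The finite model}
If $d>2$, let $m=2^J$ be the largest power of two not exceeding $n^{d/(3d-2)}$, and let $\ell=4$. If $d\le2$, let it be the largest one not exceeding $n^{d/(2d+4)}$, and let $\ell=(\log m)/4$. In both cases $m\le n$ and $\ell\ge4$. We set
\[
\varepsilon=n^{-1/2}m^{-1/2-1/d},\qquad\tau_0=1/n,\qquad\tau_1=\ell/n.
\]
The sample space consists of two copies $W_1$ and $W_2$ of $W$. Let $U$ be uniform on $W_1$, let $U_a=(1-\varepsilon)U+\varepsilon\delta_a$ on $W_1$, and place $R_a$ on $W_2$. The model is
\[
P_{i,a}=(1-\tau_i)U_a+\tau_iR_a,\qquad(i,a)\in S=\{0,1\}\times W=\{0,1\}^{J+1}.
\]
The prior is uniform, and $s$ is the word made of zeros.

We have $h^2(U_a,U_b)\le m\varepsilon^2=2^{-2J/d}/n$ and
\[
h^2(P_{i,a},P_{i,b})=(1-\tau_i)h^2(U_a,U_b)+\tau_ih^2(R_a,R_b).
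\]
By (\ref{R}), $h(P_{i,a},P_{i,b})$ is therefore within constant factors of $\sqrt{\tau_i}\,2^{-(|a\wedge b|+1)/d}$ when $a\ne b$. Comparing the masses of $W_2$ gives $h^2(P_{0,a},P_{1,b})\ge(\sqrt{\tau_1}-\sqrt{\tau_0})^2/2\ge\tau_1/8$. Since $v(P_{0,a},P_{1,a})\le\tau_1$, we also have $h^2(P_{0,a},P_{1,b})\le C\tau_1$. So Lemma~\ref{tree} applies with $r=\sqrt{\tau_1}$ on the empty word and $r(i,w)=\sqrt{\tau_i}\,2^{-(|w|+1)/d}$.

\paragraph{The posterior}
With $\PP_s$-probability $(1-1/n)^n$, all the observations fall in $W_1$. Let us condition on this event, and let $N_a$ be the number of observations equal to $a$. The likelihood of $(i,a)$ is proportional to
\[
(1-\tau_i)^n(1+\eta)^{N_a}\qquad\mbox{with}\qquad\eta=\frac{m\varepsilon}{1-\varepsilon}\le2m\varepsilon\le2m^{-1/d}.
\]
Each $N_a$ is binomial with parameter at most $2/m$. Thus $\eta N_a$ is a sum of independent variables bounded by $2m^{-1/d}$, with total variance at most $8nm\varepsilon^2=8m^{-2/d}$. The expectations of the $\eta N_a$ differ by at most $\eta n\varepsilon\le2m^{-2/d}$. By Bernstein's Inequality, the probability that one of them deviates from its expectation by more than $1/4$ is at most $2m\exp[-cm^{1/d}]$, which tends to zero.

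Consequently, there is an event $E_n$ with $\PP_s[E_n]\ge1/3$ on which all the observations are in $W_1$ and $\eta|N_a-N_b|\le1$ for all $a,b$. On $E_n$, the coordinates $i$ and $a$ are independent under $Q=\post$, and
\begin{equation}
\frac1{em}\le Q[a=x]\le\frac em\;\mbox{ for all }x,\qquad Q[i=1]\ge(1-\tau_1)^n\ge e^{-2\ell}.
\label{flat}
\end{equation}
For the last bound we used $(1-\tau_0)^n+(1-\tau_1)^n\le2/e<1$.

\paragraph{The approximate medians}
Let $k$ be the largest integer such that $2^k\le me^{-2\ell}/(2e^2)$, so that $0\le k\le J$, and let
\[
\theta=\min\left\{\varepsilon,\;\tau_1\Sigma^2(k)/L^2\right\}.
\]
If $d>2$, then $\varepsilon\ge\psi(1/n)$ and $2^k\ge cm$, hence $\tau_1\Sigma^2(k)\ge cm^{1-2/d}/n\ge c\psi(1/n)$. If $d\le2$, then $\varepsilon\ge n^{-3/4}$, $\tau_1\ge c(\log n)/n$ and $k\ge c\log n$. Moreover $\Sigma(k)\ge1$, with $\Sigma(k)=k+1$ when $d=2$. In all cases, $\theta\ge c\psi(1/n)$ and $n\theta$ tends to infinity.

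Assume that $E_n$ occurs. If $x\in W_1$, then $P_{i,a}(x)$ can exceed $(1-\varepsilon)/m$ only when $a=x$. If $x\in W_2$, then $P_{i,a}(x)\ge\theta/m$ whenever $i=1$ and $|a\wedge x|\ge k$. It follows from (\ref{flat}) that
\begin{align}
Q[P_t(x)>(1-\varepsilon)/m]&\le e/m&&\mbox{for }x\in W_1,\label{cost}\\
Q[P_t(x)\ge\theta/m]&\ge e^{-2\ell-1}2^{-k}\ge2e/m&&\mbox{for }x\in W_2.\label{gain}
\end{align}
Recall that $F(G)=\sum_x\E_Q[(P_t(x)-G(x))_+]$, and let $G$ be a probability with $G(W_2)=\theta-z$ for some $z>0$. Since $G(W_1)\ge1-\varepsilon+z$, we can remove a total mass $z$ from some points of $W_1$ without bringing any of these points below $(1-\varepsilon)/m$. By (\ref{cost}), this increases $F$ by at most $ez/m$. We can then add this mass to some points of $W_2$ without bringing any of these points above $\theta/m$. By (\ref{gain}), this decreases $F$ by at least $2ez/m$. Hence $F(G)-\min F\ge z/n$.

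In particular, $F(G)\le\min F+n^{-2}$ forces $G(W_2)\ge\theta-1/n$. Since $P_s(W_2)=1/n$, we conclude that, on $E_n$,
\begin{equation}
F(G)\le\min F+n^{-2}\;\Longrightarrow\;h^2(G,P_s)\ge\frac12\left(\sqrt{\theta-1/n}-\sqrt{1/n}\right)^2\ge c\psi(1/n).
\label{approx}
\end{equation}
If $d\ge2$, then $P_t(W_2)\le\tau_1=o(\theta)$ for all $t$, so the lower bound $c\psi(1/n)$ holds for all $P_t$ simultaneously. This proves (i).

\paragraph{A fixed model}
Given $n_1<n_2<\cdots$, let $\{P^{(l)}_u\,|\,u\in S^{(l)}\}$ be the model just built for $n=n_l$, with its point $s_l$. We take
\[
S=\prod_{l\ge1}S^{(l)},\qquad P_t=\bigotimes_{l\ge1}P^{(l)}_{t_l},\qquad s=(s_l)_{l\ge1},
\]
and the product of the uniform priors. The diameters of the finite models and their functions $r$ tend to zero as $n$ grows. We can therefore choose the $n_l$ recursively so that:
\begin{enumerate}
\item[(a)] the diameter of $S^{(l+1)}$ is at most $n_l^{-3}/8$, and at most half of the smallest distance between distinct points of $S^{(l)}$;
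\item[(b)] the largest value of $r$ for $S^{(l+1)}$ is at most $2^{-1/d}$ times its smallest positive value for $S^{(l)}$;
\item[(c)] $\sum_{j<l}\sum_{u\in S^{(j)}\setminus\{s_j\}}\exp[-n_lh^2(u,s_j)]\le n_l^{-3}/2$.
\end{enumerate}
If $t$ and $u$ first differ in coordinate $l$, then (a) gives $h(t_l,u_l)\le h(t,u)\le2h(t_l,u_l)$. By (b), Lemma~\ref{tree} applies to the concatenated words, with $\lambda$ depending only on $d$. By the theorem of Kakutani (1948), two infinite products with equivalent factors are equivalent when the squared Hellinger distances between the factors are summable. Hence all the $P_t$ are equivalent to $P_s$, and the limits of the partial products provide jointly measurable densities. By independence, the posterior distribution of $t_l$ is the posterior in the $l$-th model, given the $l$-th coordinates of the observations.

Let $n=n_l$ and
\[
Y=\sum_{j\ne l}\E_{\post}\left[v\left(P^{(j)}_{t_j},P^{(j)}_{s_j}\right)\right].
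\]
By (a), the terms with $j>l$ add up to at most $n^{-3}/2$. For $j<l$, the posterior probability that $t_j=u$ is at most the square root of the likelihood ratio of $u$ to $s_j$, whose expectation is at most $\exp[-nh^2(u,s_j)]$. So (c) gives $\E_s[Y]\le n^{-3}$. With probability at least $1/3-1/n\ge1/4$, we thus have $Y\le n^{-2}$ while $E_n$ occurs in the $l$-th coordinate.

Let $F_l$ be the posterior risk in the $l$-th model and $G^*$ one of its minimizers. Let $G^{**}$ be obtained from $P_s$ by replacing its $l$-th factor with $G^*$. Taking marginals decreases $v$, and $v$ is subadditive over products. Therefore the $l$-th marginal $\wP_l$ of any Bayes estimator $\wP$ satisfies
\[
F_l(\wP_l)\le F(\wP)\le F(G^{**})\le F_l(G^*)+Y.
\]
On the above event, (\ref{approx}) gives $h^2(\wP,P_s)\ge h^2(\wP_l,P^{(l)}_{s_l})\ge c\psi(1/n)$. This proves (ii).\cqfd

\subsection{Proof of Theorem~\ref{Tpow}, part (ii)}
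\paragraph{The case $\alpha>1$ and $(\alpha-1)d\ge2\alpha$}
Add a point $o$ to $W$ and let $P_a=(1-\tau)\delta_o+\tau R_a$ for $a\in W$, with the uniform prior and any $s$. Lemma~\ref{tree} applies, with constants independent of $\tau$ and $J$. Whatever the parameter, all the observations equal $o$ with probability $(1-\tau)^n$. The posterior is then uniform, so that $M_\alpha(o)=1-\tau$.

Since $\alpha(1-2/d)\ge1$, we have $\Sigma^{2\alpha}(j)\ge2^j$. For $x\in W$ and $j<J$, a proportion $2^{-j-1}$ of the words $a$ satisfy $|a\wedge x|=j$. By (\ref{R}),
\[
M_\alpha(x)\ge\frac{\tau}{L^2m}\left(\sum_{j<J}2^{-j-1}\Sigma^{2\alpha}(j)\right)^{1/\alpha}\ge\frac{\tau}{L^2m}\left(\frac J2\right)^{1/\alpha}.
\]
Thus $Z\ge\tau L^{-2}(J/2)^{1/\alpha}$, and $\rho(\wP,P_s)\le Z^{-1/2}+\sqrt\tau$. Moreover, the integrated risk of any estimator is at least $(1-\tau)^n(Z^\alpha-1)/(\alpha(\alpha-1))$. It suffices to choose $\tau$ small and then $J$ large.

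\paragraph{The case $\alpha\le0$}
We use again two copies $W_1$ and $W_2$ of $W$, with $R_a$ on $W_2$. Let $\varepsilon\le1/(2L^2)$, $\tau=m^{-2/d}/2$ and $0<\gamma\le1/m$. Let $P_s$ give mass $(1-\varepsilon)/m$ to each point of $W_1$ and $\varepsilon/m$ to each point of $W_2$. For $a\in W$, let $V_a$ be the probability on $W_1$ which gives mass $\gamma$ to $a$ and is uniform elsewhere, and set $P_a=\tau V_a+(1-\tau)R_a$. The prior gives mass $1/2$ to $s$ and $1/(2m)$ to each $a$.

Assumption~\ref{A2} holds with $A=2$. By (\ref{R}) and the choice of $\tau$, Lemma~\ref{tree} applies to the family $(P_a)$. Adding the point $s$ at most changes $A$ into $2^dA+1$ in Assumption~\ref{A1}.

A power mean lies between the smallest and the largest of its arguments. Hence $M_\alpha\ge\varepsilon/m$ on $W_2$ and $M_\alpha\le1/m$ on $W_1$. Suppose that $x\in W_1$ has not been observed. When $\gamma$ tends to zero, the posterior mass of the parameter $a=x$ stays bounded away from zero, while $P_x(x)=\tau\gamma$ tends to zero. Since $\alpha\le0$, so does $M_\alpha(x)$. There are finitely many possible samples. For $\gamma$ small enough, all of them therefore satisfy $\sum_{x\in W_1}M_\alpha(x)\le(n+1)/m$, while $Z\ge\varepsilon$.

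We choose $\varepsilon$ first, then $m\ge(n+1)/\varepsilon^2$, and finally $\gamma$. This gives $\wP(W_1)\le\varepsilon$, hence $\rho(\wP,P_s)\le2\sqrt\varepsilon$ for every sample, and $\varepsilon$ is arbitrarily small.\cqfd

\subsection{Proof of Lemma~\ref{median}}
A density $g$ which satisfies (\ref{level}) minimizes $y\mapsto\E_Q[(f_t(x)-y)_+]+py$ over $[0,+\infty)$ for almost all $x$. Integrating in $x$, and comparing with the absolutely continuous part of any $G\in\mathscr P$, we see that it defines a median.

To find such a density, let $g_p(x)=\inf\{y\ge0\,|\,Q[f_t(x)>y]\le p\}$ for $p\in[0,1]$. This function is nonincreasing and right-continuous in $p$. It satisfies $g_1=0$, $g_0\ge\E_Q[f_t]$ and $g_p\le\E_Q[f_t]/p$ for $p>0$. By monotone convergence, there is a smallest $p$ such that $\int g_p\,d\mu\le1$. If $p=0$, then $g_0$ is a density and satisfies (\ref{level}). Otherwise $1\le\int g_{p-}\,d\mu<+\infty$, and some convex combination of $g_p$ and $g_{p-}$ is a density satisfying (\ref{level}).

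Now let $g$ be the density of any median, and set $a(x)=Q[f_t(x)>g(x)]$ and $b(x)=Q[f_t(x)\ge g(x)]$. If (\ref{level}) fails for every $p$, the essential supremum of $a$ exceeds the essential infimum of $b$. We can then find $p\in(0,1)$ and sets $B_1\subset\{a>p\}$ and $B_2\subset\{b<p\}$ of finite positive measure. They are disjoint because $a\le b$. Since $g>0$ on $B_2$, we may assume that $g$ is bounded away from zero there. For small $z>0$,
\[
g+z\left(\mathbf 1_{B_1}/\mu(B_1)-\mathbf 1_{B_2}/\mu(B_2)\right)
\]
is a density. By dominated convergence, the right derivative of $F$ along this path at $z=0$ equals
\[
\frac1{\mu(B_2)}\int_{B_2}b\,d\mu-\frac1{\mu(B_1)}\int_{B_1}a\,d\mu<0.
\]
This contradicts the fact that $g$ defines a median.\cqfd

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{1mm}

AITCHISON, J. (1975). Goodness of prediction fit. {\it Biometrika} {\bf 62}, 547--554.

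AMARI, S. (2007). Integration of stochastic models by minimizing $\alpha$-divergence. {\it Neural Comput.} {\bf 19}, 2780--2796.

BARAUD, Y. and BIRG\'E, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. {\it Ann. Statist.} {\bf 48}, 3699--3720.

BIRG\'E, L. (2015). About the non-asymptotic behaviour of Bayes estimators. {\it J. Statist. Plann. Inference} {\bf 166}, 67--77. ArXiv e-print 1402.3695.

CORCUERA, J.M. and GIUMMOL\`E, F. (1999). A generalized Bayes rule for prediction. {\it Scand. J. Statist.} {\bf 26}, 265--279.

FREEMAN, R., PENNOCK, D.M., PETERS, D. and WORTMAN VAUGHAN, J. (2021). Truthful aggregation of budget proposals. {\it J. Econom. Theory} {\bf 193}, 105234.

GHOSAL, S., GHOSH, J.K. and van der VAART, A.W. (2000). Convergence rates of posterior distributions. {\it Ann. Statist.} {\bf 28}, 500--531.

IBRAGIMOV, I.A. and HAS'MINSKII, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer-Verlag, New York.

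KAKUTANI, S. (1948). On equivalence of infinite product measures. {\it Ann. of Math.} {\bf 49}, 214--224.

Le CAM, L.M. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} {\bf 1}, 38--53.

Le CAM, L.M. (1982). On the risk of Bayes estimates. In {\it Statistical Decision Theory and Related Topics III}, Vol.~2, 121--137. Academic Press, New York.

Le CAM, L.M. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer-Verlag, New York.

PISIER, G. (1983). Some applications of the metric entropy condition to harmonic analysis. In {\it Lecture Notes in Math.} {\bf 995}, 123--154. Springer-Verlag, Berlin.

REQUADT, R., LI, H. and MUNK, A. (2025). Weak convergence of Bayes estimators under general loss functions. ArXiv e-print 2510.05645.

RIO, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. {\it J. Theoret. Probab.} {\bf 22}, 146--163.

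ROBERT, C.P. (1996). Intrinsic losses. {\it Theory and Decision} {\bf 40}, 191--214.
\par}

\end{document}
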